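# Approximate dynamic programming under a correct Gaussian prior: exponential lower bounds and the optimal offline rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for approximate dynamic programming place a Gaussian prior on the weights of $d$ basis functions and treat bootstrapped observations as unbiased. We ask what can be learned when the prior is exactly right but the bias is not ignored. Known exponential lower bounds do not answer this question, because they are built around a finite list of weight vectors.

First, for every discount factor $\gamma$ above an absolute constant $\gamma_0<1$, we construct a system with known deterministic transitions and exponentially large decision sets that is hard for typical Gaussian weights. With probability $1-e^{-\Omega(d)}$, any policy begins with $e^{\Omega(d)}$ decisions that are all suboptimal by a constant. A weaker bound holds for every discount factor.

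Second, we show that the exponential cost is paid only once if the simulator can be started from any state, the physical transitions do not depend on the weights, and the basis is nondegenerate. For such problems, suitably normalized and with fixed $\gamma\ge\gamma_0$, a small expected uniform error $\varepsilon$ takes $2^{\Theta(d)}+\Theta\big(d^2/((1-\gamma)^2\varepsilon^2)\big)$ observations. In the worst case over the weights, it takes $2^{\Omega(d)}/\varepsilon^2$.

## 1 Introduction

Approximate dynamic programming (ADP) replaces the value function of a large control problem by a statistical model, often a linear combination of basis functions. The observations used to fit the model depend on the decisions made during training, so the algorithm must also decide how to explore.

Bayesian methods approach this problem through a belief about the value function itself (Dearden et al., 1998; Engel et al., 2005). Ryzhov et al. (2015) use a correlated Gaussian belief, so that one observation informs many states, and choose decisions by their value of information. Their model assumes that each bootstrapped observation is an unbiased measurement of the true value. Learning $d$ weights is then linear regression, whose cost is polynomial in $d$. They point out that the assumption is only an approximation, and leave the accuracy of the resulting estimates open. Later consistency results concern lookup tables (Chen & Ryzhov, 2020), or require the model to be closed under the Bellman operator (Bloor et al., 2026). Closure also underlies the polynomial guarantees of Jin et al. (2020).

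Without closure, the worst case is exponentially hard. Weisz et al. (2021) proved that $e^{\Omega(d)}$ simulator calls can be necessary even when the optimal action values are exactly linear. Exponential bounds also hold for online learning with a constant gap (Wang et al., 2021) and, with a smaller exponent, for small decision sets (Weisz et al., 2022).

In these constructions the weights come from a finite list, and the problem is tailored to that list. One could draw the list from a Gaussian distribution. The description of the problem would then reveal it, and the correct initial belief would again be discrete. These results therefore leave open the possibility that motivates the Bayesian approach: on any fixed system, typical weights might be easy to learn.

This paper rules out that possibility and identifies what the prior does provide. Our contributions are the following. 1) For discount factors above an absolute constant, we construct a single system, with large finite decision sets, on which every policy needs $e^{\Omega(d)}$ observations with overwhelming prior probability. This covers knowledge gradient policies, Thompson sampling and the Bayes-optimal policy. To our knowledge, it is the first such bound under a Gaussian prior that is independent of the system. 2) For every discount factor, we prove a weaker bound that applies to any centered Gaussian prior with equal variances and weak pairwise correlations. 3) For offline learning with an unrestricted simulator and a nondegenerate basis, we show that an exponential initial cost is followed by the rate $d/((1-\gamma)\sqrt N)$. This rate is optimal up to an absolute constant, and it cannot be attained for worst-case weights.

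Section 2 gives the model. Section 3 proves the main lower bound, and Section 4 treats general correlated beliefs. Section 5 proves the upper bound and combines the results.

## 2 Main concepts: model and policies

### 2.1 The dynamic program

Write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball of $\mathbb R^d$. Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$.

A *system* has a set $\mathcal Z$ of post-decision states, a bounded vector of basis functions $\phi:\mathcal Z\to\mathbb R^d$, and a transition kernel $P$. From $z\in\mathcal Z$, it moves to a pre-decision state $S\sim P(\cdot\mid z)$. There, a decision $x$ from a finite nonempty set earns a bounded reward $C(S,x)$ and leads to a post-decision state $S^x$. The system is *normalized* if $|\phi|\le1$ and $|C|\le1$. All maps are taken to be measurable.

Each transition out of $z$ also produces an independent cash flow $W\sim\mathcal N(\mu(z),1)$, which is added to the next reward. The mean $\mu$ is unknown. Appending $W$ to the pre-decision state gives the formulation of Ryzhov et al. (2015), with a known reward function and random exogenous information. For bounded $\mu$, the optimal post-decision value function is the unique bounded solution of

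$$V(z)=\mu(z)+\mathbb E\Big[\max_x\ C(S,x)+\gamma V(S^x)\ \Big|\ z\Big].\tag{1}$$

### 2.2 Beliefs and learning policies

For $\theta\in\mathbb R^d$, define

$$Q_\theta(S,x)=C(S,x)+\gamma\theta^T\phi(S^x),\qquad v_\theta(S)=\max_xQ_\theta(S,x),\qquad F_z(\theta)=\mathbb E[v_\theta(S)\mid z].$$

By (1), we have $V=\theta^T\phi$ if and only if $\mu$ equals

$$\mu_\theta(z)=\theta^T\phi(z)-F_z(\theta).\tag{2}$$

Thus, once the system is given, a prior on the value function determines a complete probability model. Deriving the likelihood from Bellman's equation in this way follows Engel et al. (2005); see also Guo et al. (2025).

**Assumption 2.1.** The system is fixed first. Then $\theta$ is drawn from $\mathcal G=\mathcal N(0,I/d)$, and $\mu=\mu_\theta$.

The scaling makes $|\theta|\approx1$. Any nondegenerate Gaussian prior reduces to this one by a linear change of basis and a known shift of the rewards.

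In iteration $n$, a *policy* selects any $z^n\in\mathcal Z$, observes the resulting $(S^n,W^n)$, and makes a decision $x^n$. After $N$ iterations it reports an estimate $\hat\theta$. It may randomize and use all past observations. This describes offline learning in a simulator. Online learning is the special case in which $z^{n+1}$ must be the post-decision state produced by $x^n$. Our lower bounds cover both settings, and allow the policy to know the entire system.

We measure performance by

$$\Delta^n=v_\theta(S^n)-Q_\theta(S^n,x^n),\qquad \|\hat\theta-\theta\|=\sup_z\big|(\hat\theta-\theta)^T\phi(z)\big|.$$

The expected discounted sum of the gaps $\Delta^n$ is the opportunity cost of an online policy. The second quantity is the uniform error of the estimated value function. Decisions that are greedy for $\hat\theta$ have gaps of at most $2\gamma\|\hat\theta-\theta\|$.

Given a current estimate $\bar\theta$, the usual ADP observation is $\hat v=W+v_{\bar\theta}(S)$. Its mean is

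$$V(z)+F_z(\bar\theta)-F_z(\theta).\tag{3}$$

When transitions are deterministic, $\hat v$ is conditionally Gaussian with variance 1. The bias in (3) is then the only departure from the model of Ryzhov et al. (2015). Without it, measuring each coordinate direction $N/d$ times would give root mean square error $d/\sqrt{d^2+N}$.

## 3 An exponential lower bound under the Gaussian prior

We will arrange for $\mu_\theta$ to depend on $\theta$ only through a many-to-one map $u(\theta)$ and one further scalar. With $\phi(z)=z$ on $B$, equation (2) forces $z^T\theta-\mu_\theta(z)$ to be convex and $\gamma$-Lipschitz in $\theta$. We therefore cannot succeed for every pair $(z,\theta)$, since measuring along $\theta-\theta'$ always distinguishes $\theta$ from $\theta'$. The task is to make the exceptions exponentially unlikely for every $z$, even after $u(\theta)$ has been learned.

### 3.1 A random map with many preimages

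Random field equations often have exponentially many solutions (Fyodorov & Khoruzhenko, 2016). We use this idea, but prove what we need directly.

Let $r=1/500$ and $0<\lambda\le r$. Let $\xi:\mathbb R^d\to\mathbb R^d$ have independent components, each a smooth centered Gaussian field with covariance

$$d^{-1}\exp\big(-|\theta-\theta'|^2/(2\lambda^2)\big).$$

Put $D=2B$, and write $\partial_v$ for the derivative along $v$. Call $\xi$ *regular* if $|\partial_v^j\xi(\theta)|\le L$ for all $\theta\in D$, $v\in B$ and $j=0,1,2$.

**Proposition 3.1.** There is an absolute constant $c_0\ge1$ such that, with $L=c_0\lambda^{-3}$, the field is regular with probability at least $1/2$.

**Proof:** The normalized spectral measure is $\mathcal N(0,\lambda^{-2}I)$. Hence, for $j\le3$ and unit vectors $a,v_1,\dots,v_j$, the variable $a^T\partial_{v_1}\cdots\partial_{v_j}\xi(\theta)$ has standard deviation $O(\lambda^{-3}d^{-1/2})$.

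Fix $j\le2$, and index the process $a^T\partial_v^j\xi(\theta)$ by $t=(\theta,a,v)\in D\times B\times B$. By multilinearity, its increments have standard deviation at most $c_1\lambda^{-3}d^{-1/2}|t-t'|$, with $c_1$ absolute.

The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected supremum (Adler & Taylor, 2007). Compare with $c_1\lambda^{-3}d^{-1/2}g^Tt$, where $g$ is standard Gaussian in $\mathbb R^{3d}$. This gives $\mathbb E\sup|\partial_v^j\xi(\theta)|\le4c_1\lambda^{-3}$. Markov's inequality completes the proof. □

Set $\sigma=8L$, $K=32L^2$ and $G=100L^2$. For $z\in B$, define

$$u(\theta)=\theta+\sigma\xi(\theta),\qquad w(\theta)=\tfrac12|\theta|^2-\theta^T\xi(\theta)/\sigma,\qquad h_z(\theta)=z^Tu(\theta)-Kw(\theta).$$

Differentiating gives $z^T\nabla h_z(\theta)=|z|^2+X_z(\theta)$, where

$$X_z(\theta)=(\sigma z+4L\theta)^T\partial_z\xi(\theta)-Kz^T\big(\theta-\xi(\theta)/\sigma\big).\tag{4}$$

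The quadratic term in $w$ makes $h_z$ concave. The other term in $w$ is chosen so that the vector $\theta-\xi(\theta)/\sigma$ in (4) is uncorrelated with $u(\theta)$.

For a regular field, $\theta\in D$ and a unit vector $v$, we have $|\partial_v^2(\theta^T\xi)|\le4L$. Thus $\partial_v^2w\in[1/2,3/2]$. We also have $|\partial_v^2(z^Tu)|\le8L^2$, $|w|\le9/4$ and $|\nabla w|\le19/8$. The triangle inequality then gives, on $D$ and for all $z,z'\in B$,

$$|h_z|\le G,\qquad|\nabla h_z|\le G,\qquad-G\le\partial_v^2h_z\le-1,\qquad|X_z-X_{z'}|\le G|z-z'|.\tag{5}$$

We now fix $\lambda$. Let

$$\beta=\frac1{512G^2},\qquad k=\Big\lceil\frac{4+\log(17G)}\beta\Big\rceil,\qquad\epsilon_0=4k\,e^{-r^2/(4\lambda^2)}.$$

Since $k$ and $L$ are bounded by polynomials in $1/\lambda$, we can choose $\lambda$ so that

$$3\epsilon_0kL^2\le1.\tag{6}$$

All these quantities are now absolute constants. For the rest of this section, $d$ is sufficiently large and $\tau=e^{-d/(2k^2)}$.

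Draw $\theta,g\sim\mathcal G$ independently of each other and of $\xi$. Consider the very accurate signal $y=u(\theta)+\tau g$, and let $\pi_y$ be the posterior of $\theta$ given $\xi$ and $y$. Define

$$A_z=\{\theta\in D:X_z(\theta)<-1/4\},\qquad q(y)=\max\Big\{\sup_{z\in B}\pi_y(A_z),\ \sup_{x\in\mathbb R^d}\pi_y\big(|\theta-x|<r/2\big)\Big\}.$$

The sets $A_z$ will be the exceptions mentioned above. The next result says that the signal helps neither to find an exception nor to locate $\theta$.

**Proposition 3.2.** There is a regular realization of $\xi$ for which $\mathbb E[q(y)\mid\xi]\le2\tau^2$.

**Proof:** Let $p$ be the density of $\mathcal G$, and $p_\tau$ the density of $\tau g$. Given $\xi$, the signal has density

$$m(y)=\int p(\theta)\,p_\tau(y-u(\theta))\,d\theta.$$

Its average $\bar m$ over $\xi$ is the density of $\mathcal N(0,s^2I/d)$, where $s^2=1+\sigma^2+\tau^2\le2\sigma^2$. Draw $\theta^1,\dots,\theta^k$ independently from $\pi_y$. Given $\xi$, the joint density of $(y,\theta^1,\dots,\theta^k)$ is

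$$m(y)^{1-k}\prod_{i=1}^kp(\theta^i)\,p_\tau(y-u(\theta^i)).\tag{7}$$

Probabilities below also average over $\xi$.

*Step 1: typical signals.* Call $y$ typical if $|y|\le2s$ and $m(y)\ge e^{-d/k}\bar m(y)$. The first condition fails with probability at most $e^{-d/2}$, by Gaussian concentration. The second fails with probability at most $e^{-d/k}$, as we see by integrating $m$ over the set where it fails. (This is the planting argument of Achlioptas & Coja-Oghlan, 2008.) A typical signal satisfies

$$m(y)\ge e^{-3d}\big(d/(2\pi s^2)\big)^{d/2}.\tag{8}$$

*Step 2: the draws are far apart.* Fix $\theta^1,\theta^2$ at distance $t\le r$. Given $\xi(\theta^1)$, the vector $u(\theta^2)$ is Gaussian with covariance $\sigma^2(1-e^{-t^2/\lambda^2})I/d$. Therefore

$$\mathbb E\big[p_\tau(y-u(\theta^2))\mid\xi(\theta^1)\big]\le\Big(\frac d{2\pi\omega(t)}\Big)^{d/2},$$

where

$$\omega(t)=\tau^2+\sigma^2\big(1-e^{-t^2/\lambda^2}\big)\ge\tau^2+\frac{\sigma^2t^2}{2r^2}.$$

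Insert this bound, (8), and $p(\theta^2)\le(d/2\pi)^{d/2}$ into the two-draw version of (7). The remaining factor integrates to 1 over $(y,\theta^1)$. Integrating $\theta^2-\theta^1$ in polar coordinates, with $\operatorname{vol}(B)\le(2\pi e/d)^{d/2}$, we obtain

$$\begin{aligned}\mathbb P\big(y\text{ typical},\ |\theta^1-\theta^2|\le r\big)&\le e^{7d/2}\,d\int_0^rt^{d-1}\min\{s/\tau,\ 2r/t\}^d\,dt\\&\le(2re^{7/2})^d\big(1+d\log(s/\tau)\big)\le e^{-d}.\end{aligned}$$

The last inequality uses $2re^{7/2}<e^{-2}$.

*Step 3: one draw.* Fix $z\in B\setminus\{0\}$ and put $v=z/|z|$. At any fixed $\theta$, the vectors $\zeta=\xi(\theta)$ and $\zeta'=\lambda\partial_v\xi(\theta)$ are independent with law $\mathcal G$. Thus, when we average over the field, $\theta,\zeta,\zeta',g$ are independent with law $\mathcal G$, and $y=\theta+\sigma\zeta+\tau g$.

Given $(\theta,\zeta,g)$ with $\theta\in D$, the first term of (4) is centered Gaussian with variance at most $(16L/\lambda)^2/d\le G^2/d$. The second term is also centered Gaussian with variance at most $G^2/d$. It is independent of $y$, because $\operatorname{Cov}(\theta-\zeta/\sigma,\,y)=0$. If $X_z<-1/8$, one of the two terms is below $-1/16$. Hence, for every $y$,

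$$\int_Dp(\theta)\,\mathbb E\Big[p_\tau(y-u(\theta))\,1_{\{X_z(\theta)<-1/8\}}\Big]d\theta\le2e^{-\beta d}\,\bar m(y).\tag{9}$$

*Step 4: distant draws are nearly independent.* Fix $\theta^1,\dots,\theta^k\in D$ with all pairwise distances above $r$. Stack the vectors $\sqrt d\,\xi(\theta^i)$ and $\sqrt d\,\lambda\partial_v\xi(\theta^i)$ into $Y\in\mathbb R^{2kd}$. Its covariance is $\Gamma\otimes I_d$, where $\Gamma$ is a $2k\times2k$ correlation matrix.

The two variables at a single point are uncorrelated. For points at distance $\lambda t$, differentiating the covariance function bounds each correlation in absolute value by $(1+t^2)e^{-t^2/2}\le2e^{-t^2/4}$. Thus all eigenvalues of $\Gamma$ lie in $[1-\epsilon_0,1+\epsilon_0]$.

A regular field has $|Y|^2\le2kL^2d$. On this set, the density of $Y$ divided by the standard Gaussian density is at most

$$(1-\epsilon_0)^{-kd}e^{\epsilon_0|Y|^2/2}\le e^{3\epsilon_0kL^2d}\le e^d,$$

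by (6). At the cost of a factor $e^d$, we may therefore treat the values and derivatives at different points as independent.

For typical $y$, we also have $m(y)^{1-k}\le e^d\bar m(y)^{1-k}$. Consider the event that $\xi$ is regular, $y$ is typical, the draws are more than $r$ apart, and every draw lies in $D$ with $X_z(\theta^i)<-1/8$. By (7) and (9), its probability is at most

$$e^{2d}\int\bar m(y)^{1-k}\big(2e^{-\beta d}\bar m(y)\big)^k\,dy=2^ke^{(2-k\beta)d}.\tag{10}$$

For $z=0$ the event is empty.

*Step 5: all directions.* The ball $B$ has a $1/(8G)$-net with at most $(17G)^d$ points. For a regular field, (5) shows that each $A_z$ is contained in $\{X_{z'}<-1/8\}$ for some net point $z'$. By the choice of $k$, the sum of (10) over the net is at most $2^ke^{-2d}$.

Given $\xi$ and $y$, the number $q(y)^k$ is at most the probability that two draws are within distance $r$ or that all draws lie in a common $A_z$. Consequently,

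$$\mathbb E\big[q(y)^k1_{\{\xi\text{ regular}\}}\big]\le e^{-d/2}+e^{-d/k}+k^2e^{-d}+2^ke^{-2d}\le2e^{-d/k}.$$

By Proposition 3.1, some regular realization has $\mathbb E[q^k\mid\xi]\le4e^{-d/k}$. Jensen's inequality gives $\mathbb E[q\mid\xi]\le2e^{-d/k^2}=2\tau^2$. □

### 3.2 Construction of the system

Fix the realization from Proposition 3.2. It is now part of the known description of the system. Define

$$\delta=\frac1{2G^2},\qquad\gamma_0=1-\frac\delta4,\qquad f_z(\theta)=z^T\theta-\delta h_z(\theta),$$

and let $\gamma\in[\gamma_0,1)$.

Take $\mathcal Z=B$ and $\phi(z)=z$. The pre-decision state following $z$ is $S=z$. Fix a finite $\tau$-net of $D$ contained in $D$, of size $e^{O(d^2)}$. The decisions at $z$ are the net points $x$ with $|\nabla f_z(x)|\le\gamma_0$, and

$$S^x=\nabla f_z(x)/\gamma,\qquad C(z,x)=f_z(x)-x^T\nabla f_z(x).$$

Then $S^x\in B$. Also $|C(z,x)|=\delta|x^T\nabla h_z(x)-h_z(x)|\le3\delta G\le1$, so the system is normalized.

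**Proposition 3.3.** Every decision set is nonempty. If $\theta\in D\setminus A_z$, then for every decision $x$ at $z$,

$$|\mu_\theta(z)-\delta h_z(\theta)|\le\tau^2,\qquad v_\theta(z)-Q_\theta(z,x)\ge\tfrac\delta2|x-\theta|^2-\tau^2.$$

**Proof:** For $\theta\in D\setminus A_z$, (4) and (5) give

$$|\nabla f_z(\theta)|^2\le(1-2\delta)|z|^2-2\delta X_z(\theta)+\delta^2G^2\le1-\delta.$$

The net point $x_0$ nearest to $\theta$ therefore satisfies $|\nabla f_z(x_0)|\le1-\delta/2+\delta G\tau\le\gamma_0$, so it is an available decision. Such a $\theta$ exists for every $z$, because $\mathcal G(A_z)\le\mathbb Eq(y)\le2\tau^2$ while $\mathcal G(D)\ge1-e^{-d/2}$.

By construction, $Q_\theta(z,x)=f_z(x)+\nabla f_z(x)^T(\theta-x)$. By (5), the Hessian of $f_z$ on $D$ lies between $\delta I$ and $I$. Hence

$$\tfrac\delta2|x-\theta|^2\le f_z(\theta)-Q_\theta(z,x)\le|x-\theta|^2.$$

Using $x_0$, we obtain $f_z(\theta)-\tau^2\le v_\theta(z)\le f_z(\theta)$. Both claims follow, the first by (2). □

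We can now prove our main result. The argument compares the real problem with one whose observations are generated from the signal $y$ and a rounded value of $w(\theta)$.

**Theorem 3.1.** There are absolute constants $c>0$, $\gamma_0<1$ and $d_0$ with the following property. For every $d\ge d_0$ and $\gamma\in[\gamma_0,1)$, there is a normalized system with deterministic transitions, $\mathcal Z=B$, $\phi(z)=z$, and $e^{O(d^2)}$ decisions per state, such that under Assumption 2.1, every policy with $N\le e^{cd}$ satisfies

$$\mathbb P\Big(\Delta^n\ge c\text{ for all }n\le N,\ \text{ and }\ \|\hat\theta-\theta\|\ge c\Big)\ge1-e^{-cd}.$$

**Proof:** Use the system above, for which $\|\cdot\|=|\cdot|$. Let $\tilde w$ be $w(\theta)$ rounded to the nearest multiple of $\tau$ if $\theta\in D$, and $0$ otherwise. It takes at most $7/\tau$ values. Consider a surrogate run of the policy, in which the cash flow at $z$ has mean $\delta(z^Ty-K\tilde w)$.

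Call this run *successful* if $\theta\in A_{z^n}$ for some $n$, or if one of $x^1,\dots,x^N,\hat\theta$ is at distance less than $r/2$ from $\theta$. Suppose first that $\tilde w$ is replaced by a fixed number. The run is then conditionally independent of $\theta$ given $y$, so it succeeds with probability at most $(2N+1)\mathbb Eq(y)$. Summing over the possible values of $\tilde w$, the actual surrogate run succeeds with probability at most

$$(7/\tau)(2N+1)\,2\tau^2\le42N\tau.$$

Now suppose that $|\theta|\le2$ and $|g|\le2$, which fails with probability at most $2e^{-d/2}$. If $\theta\notin A_z$, Proposition 3.3 shows that the real and surrogate means at $z$ differ by at most $\delta(2+K)\tau+\tau^2\le2\tau$. The two cash flows can then be coupled to agree with probability at least $1-\tau$.

Couple the runs in this way, one iteration at a time, using the same internal randomization. With probability at least $1-43N\tau-2e^{-d/2}$, we have $\theta\in D$, the runs coincide, and they are unsuccessful. On this event $|\hat\theta-\theta|\ge r/2$, and Proposition 3.3 gives

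$$\Delta^n\ge\delta r^2/8-\tau^2\ge\delta r^2/16\qquad\text{for all }n\le N.$$

Take $c=\min\{1/(8k^2),\ \delta r^2/16\}$ and $d_0$ sufficiently large. □

On this system, the ADP observations are Gaussian with known variance, and the prior is exact. A filter that ignores the bias (3) reports error $\varepsilon$ after about $d^2/\varepsilon^2$ measurements along the coordinate directions. Theorem 3.1 shows that the true error stays above $c$ for exponentially many iterations. No change to the update or to the exploration rule can prevent this.

## 4 Extension to general correlated beliefs

Theorem 3.1 needs a large discount factor and a rich set of states. We now give a weaker bound for any discount factor and a prescribed covariance matrix, as in the lookup-table model of Ryzhov et al. (2015). As before, the system is fixed first and $\mu$ is determined from $V$ by (1).

The system is a simplified, discounted relative of the one in Wang et al. (2021). The additional ingredient is a Gaussian change of measure.

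**Theorem 4.1.** There is an absolute constant $M_0$ with the following property. Let $M\ge M_0$ and $0<s\le1$. Let $\Sigma$ be any $M\times M$ correlation matrix with $|\Sigma_{ij}|\le\rho\le\gamma/8$ for $i\ne j$. There is a system with deterministic transitions, $M$ post-decision states and $M$ decisions such that, if $V\sim\mathcal N(0,s^2\Sigma)$, every policy satisfies

$$\mathbb P\big(\Delta^n\ge s\rho\text{ for all }n\le M^{1/3}\big)\ge10^{-6}M^{-24\rho/\gamma}.$$

**Proof:** Let $\Phi$ be the standard Gaussian cdf, and define $t$ by $M(1-\Phi(t))=1/2$. Standard tail bounds give $1\le t\le\sqrt{2\log M}$ and $Me^{-t^2/2}\ge t$. Put

$$\eta=\frac{t+1/t}{1-4\rho/\gamma}.$$

Then $1\le\eta\le4t$. Since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$, we also have $\eta^2\le t^2+24\rho t^2/\gamma+12$.

The pre-decision state following $i$ is $i$. Decision $j$ leads to post-decision state $j$ and earns $C(i,j)=s\eta\Sigma_{ij}1_{\{i\ne j\}}$.

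First consider an auxiliary model. Draw $\ell$ uniformly from $\{1,\dots,M\}$, draw $U\sim\mathcal N(0,\Sigma)$ independently, and set $V(i)=s(U_i+\eta\Sigma_{i\ell})$. Let

$$E=\Big\{0\le U_\ell\le1/t,\ \ \max_iU_i\le t+1/t\Big\}.$$

Given $U_\ell\in[0,1/t]$, each other coordinate exceeds $t+1/t$ with probability at most $1-\Phi(t)$. Thus $E$ has probability at least $1/(10t)$.

On $E$, for $j\ne\ell$,

$$V(\ell)-V(j)\ge s\big(\eta(1-\rho)-t-1/t\big)\ge3s\eta\rho/\gamma.$$

Rewards differ by at most $2s\eta\rho$. So $\ell$ is optimal in every state, and every other decision has gap at least $s\rho$. Equation (1) then gives

$$\mu(i)=s\big(U_i+\eta1_{\{i=\ell\}}-\gamma\eta-\gamma U_\ell\big).\tag{11}$$

Let $N=\lfloor M^{1/3}\rfloor$. Define a surrogate run by deleting the indicator from (11) and rounding $U_\ell$ down to a multiple of $M^{-1/2}$. Off $E$, use $0$ as the rounded value. There are at most $2\sqrt M$ such values.

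For each fixed value, the surrogate run is independent of $\ell$ and names at most $2N$ indices as states or decisions. The surrogate therefore names $\ell$ with probability at most $4N/\sqrt M$. Until it does, on $E$, each observation can be coupled to the real one with failure probability at most $M^{-1/2}$. Hence, in the auxiliary model,

$$\mathbb P\big(E,\ x^n\ne\ell\text{ for all }n\le N\big)\ge\frac1{10t}-\frac{5N}{\sqrt M}\ge\frac1{20t}.\tag{12}$$

For fixed $\ell$, the auxiliary law of $V$ has density

$$\exp\big(\eta V(\ell)/s-\eta^2/2\big)=\exp\big(\eta U_\ell+\eta^2/2\big)$$

with respect to the prior, even when $\Sigma$ is singular. On $E$ this density is at most $e^{\eta^2/2+4}$. Viewed as conditions on $V$, the events $E$ for different $\ell$ are disjoint, since $V(\ell)>V(j)$ for all $j\neq\ell$ when $\rho>0$. (The case $\rho=0$ is trivial.) Summing over $\ell$ and using (12), the prior probability in the statement is at least

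$$\frac{Me^{-\eta^2/2-4}}{20t}\ge\frac{e^{-10}}{20}M^{-24\rho/\gamma}.\qquad\square$$

The rank of $\Sigma$ plays no role, so the theorem applies to parametric beliefs.

**Corollary 4.1.** Suppose that $\gamma^2d$ exceeds a sufficiently large absolute constant. There is a normalized finite system with deterministic transitions on which, under Assumption 2.1, the following holds for every policy. With probability at least an absolute positive constant, each of the first $\exp\big((\gamma^2d)^{1/3}/13\big)$ decisions has gap at least $\gamma^{1/3}d^{-5/6}$.

**Proof:** By Hoeffding's inequality and a union bound, there are $M=\lfloor e^{\rho^2d/4}\rfloor$ vectors $\phi(i)\in\{\pm d^{-1/2}\}^d$ whose pairwise inner products are at most $\rho$ in absolute value. Apply Theorem 4.1 to their Gram matrix, with $s=d^{-1/2}$ and $\rho=(\gamma/d)^{1/3}$. Then $M^{-24\rho/\gamma}\ge e^{-6}$ and $|C|\le4st\rho\le1$. □

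For comparison with the next section, consider the same construction without a prior. Take $\rho=\gamma/8$, add the coordinate vectors to the $\phi(i)$, and set $C(i,j)=\eta\Sigma_{ij}1_{\{i\ne j\}}$ for a small $\eta$. If $\theta=\eta\phi(\ell)$, the calculation leading to (11) gives $\mu(i)=\eta1_{\{i=\ell\}}-\gamma\eta$.

Estimating $\theta$ to within $\eta/4$ identifies $\ell$. This takes $\Omega(M/\eta^2)$ measurements, by the standard lower bound for finding one elevated mean (Lattimore & Szepesvári, 2020). Thus, for large $\gamma^2d$, accuracy $\varepsilon$ for worst-case weights can cost $e^{\Omega(\gamma^2d)}/\varepsilon^2$ iterations, however small $\varepsilon$ is.

## 5 Asymptotic analysis of offline learning

Under the prior, the exponential factor no longer multiplies $1/\varepsilon^2$. In this section, the policy may start the simulator from any post-decision state. It knows $\phi$, $C$ and the map $S^x$, but it need not know $P$.

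**Assumption 5.1.** The system is normalized, and there is $a>0$ such that $\|e\|\ge a|e|$ for all $e\in\mathbb R^d$.

The key fact is that a Gaussian vector is unlikely to fall near a sharp corner of a fixed convex function. The bias (3) is therefore nearly linear in a small estimation error, and can be corrected. The rarity of near-ties under a smooth prior plays a similar role in Lai (1987).

**Proposition 5.1.** Let $F:\mathbb R^d\to\mathbb R$ be a fixed convex, 1-Lipschitz function, and let $\theta\sim\mathcal G$. Let $\bar\theta$ be any random vector with $\mathbb E|\bar\theta-\theta|^2\le\kappa$, and let $g$ be a subgradient of $F$ at $\bar\theta$. Then

$$\mathbb E\big[F(\theta)-F(\bar\theta)-g^T(\theta-\bar\theta)\big]\le6d^{5/2}\kappa^{2/3}.$$

**Proof:** Call the bracketed quantity $R$, and put $h=\bar\theta-\theta$. Choose a subgradient $g_0$ at $\theta$. The function $\Psi(b)=F(\theta+b)-F(\theta)-g_0^Tb$ is convex and nonnegative. Since $g^Th\le F(\bar\theta+h)-F(\bar\theta)$, we have

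$$R\le\Psi(2h)-2\Psi(h)\le\Psi(2h).$$

Fix $t>0$ and let $s=2t\sqrt d$. If $|h|\le t$, then $2h$ lies in the convex hull of the vectors $\pm se_i$, where $e_i$ are the coordinate vectors. In that case,

$$R\le\sum_{i=1}^d\big[F(\theta+se_i)+F(\theta-se_i)-2F(\theta)\big].$$

Each summand is nonnegative. Its integral over the coordinate $\theta_i$ is $s^2$ times the total increase in slope along that line, which is at most $2s^2$. The density of $\theta_i$ is at most $\sqrt{d/(2\pi)}$, so the sum has expectation at most $4d^{5/2}t^2$.

If $|h|>t$, then $R\le2|h|\le2|h|^2/t$. Take $t=\kappa^{1/3}$. □

Our policy combines a rough estimate with one Newton step, in the manner of Le Cam's one-step estimator. The rough estimate uses anchor states, as in Zanette et al. (2019). The correction uses an optimal design, as in Lattimore et al. (2020).

All vectors $\phi(z)$ lie in the unit ball of the norm dual to $\|\cdot\|$. Take a maximal $1/(2H)$-separated subset in that norm, and write it as $\phi_j=\phi(z_j)$, $j=1,\dots,J$. A volume comparison gives $J\le(5H)^d$, and maximality gives

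$$\max_j|\phi_j^Te|-\gamma\|e\|\ge\frac{\|e\|}{2H}\qquad\text{for all }e.\tag{13}$$

Let $n_1=\lfloor N/(3J)\rfloor$ and $n_2=\lfloor N/3\rfloor$. The policy has three stages.

1. Sample each $z_j$ a total of $n_1$ times. Let $R_j(\vartheta)$ be the sample mean of $W+v_\vartheta(S)-\vartheta^T\phi_j$. Choose $\bar\theta$ to minimize $\max_j|R_j(\vartheta)|$.

2. Sample each $z_j$ another $n_1$ times. Let $\hat g_j$ be the sample mean of $\gamma\phi(S^x)$, where $x$ is greedy for $\bar\theta$. Put $\psi_j=\phi_j-\hat g_j$.

3. Choose a distribution $\nu$ on $\{1,\dots,J\}$ such that $\Lambda=\sum_j\nu_j\psi_j\psi_j^T$ satisfies $\max_j\psi_j^T\Lambda^{-1}\psi_j\le d$. Draw $j_1,\dots,j_{n_2}$ independently from $\nu$. At each $z_{j_i}$, collect a new observation $\hat v_i=W+v_{\bar\theta}(S)$, and report
$$\hat\theta=\bar\theta+\frac1{n_2}\sum_{i=1}^{n_2}\Lambda^{-1}\psi_{j_i}\big(\hat v_i-\bar\theta^T\phi_{j_i}\big).$$

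The theorem of Kiefer & Wolfowitz (1960) states that such a $\nu$ exists for every finite set of vectors spanning $\mathbb R^d$. The $\psi_j$ span because (13) gives

$$\max_j|\psi_j^Te|\ge\|e\|/(2H).\tag{14}$$

**Theorem 5.1.** Under Assumptions 2.1 and 5.1, for every $\gamma\in(0,1)$ and every

$$N\ge N_0=10^{18}d^{12}H^8(5H)^{14d}a^{-8},$$

this offline policy satisfies

$$\mathbb E\|\hat\theta-\theta\|\le\frac{18Hd}{\sqrt N}.$$

**Proof:** Each map $\vartheta\mapsto v_\vartheta(S)$ is $\gamma$-Lipschitz in $\|\cdot\|$. By (13),

$$\max_j|R_j(\vartheta)-R_j(\theta)|\ge\|\vartheta-\theta\|/(2H).$$

Thus the minimum in stage 1 is attained, and $\|\bar\theta-\theta\|\le4H\max_j|R_j(\theta)|$. Given $\theta$, each $R_j(\theta)$ has mean zero by (2), and variance at most $(1+(1+|\theta|)^2)/n_1$. Writing $e=\theta-\bar\theta$, we obtain

$$\mathbb E|e|^2\le\kappa:=\frac{80H^2J}{a^2n_1}\le\frac{480H^2J^2}{a^2N}\le1.$$

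Define the remainder

$$b_j=F_{z_j}(\theta)-F_{z_j}(\bar\theta)-\hat g_j^Te.$$

Given $\theta$ and stage 1, the mean $g_j$ of $\hat g_j$ is a subgradient of $F_{z_j}$ at $\bar\theta$. Also $\mathbb E|\hat g_j-g_j|^2\le1/n_1\le\kappa$. The function $F_{z_j}$ is convex, 1-Lipschitz, and fixed before $\theta$ is drawn. Proposition 5.1 and the Cauchy–Schwarz inequality give

$$\mathbb E|b_j|\le6d^{5/2}\kappa^{2/3}+\kappa\le7d^{5/2}\kappa^{2/3}.\tag{15}$$

Now condition on $\theta$ and the first two stages. By (3), the residual $\hat v-\bar\theta^T\phi_j$ at $z_j$ has mean $\psi_j^Te-b_j$. It differs from the centered variable $W+v_\theta(S)-\theta^T\phi_j$ by at most $2|e|$. Its second moment is therefore at most

$$T=2\big(1+(1+|\theta|)^2\big)+8|e|^2,$$

and $\mathbb ET\le18$.

Write $|f|_\Lambda^2=f^T\Lambda f$. The conditional mean of $\hat\theta-\theta$ is $-\Lambda^{-1}\sum_j\nu_j\psi_jb_j$. Its $\Lambda$-norm equals the $L^2(\nu)$ norm of an orthogonal projection of $(b_j)$, so it is at most $\sum_j|b_j|$. The deviation from this mean has conditional expected squared $\Lambda$-norm at most $dT/n_2$.

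Finally, (14) and the choice of $\nu$ imply $\|f\|\le2H\sqrt d\,|f|_\Lambda$ for all $f$. Using (15) and $n_2\ge N/4$,

$$\mathbb E\|\hat\theta-\theta\|\le2H\sqrt d\Big(\sqrt{18d/n_2}+7Jd^{5/2}\kappa^{2/3}\Big)\le\frac{17Hd}{\sqrt N}+14HJd^3\kappa^{2/3}.$$

The last term is at most $Hd/\sqrt N$ once $N\ge14^6\,480^4\,d^{12}H^8J^{14}a^{-8}$. This holds for $N\ge N_0$. □

We can now combine the bounds. Let $N^*(d,\gamma,\varepsilon)$ be the smallest budget such that, on every system satisfying Assumption 5.1 with $a\ge2^{-d}$, some offline policy achieves $\mathbb E\|\hat\theta-\theta\|\le\varepsilon$ under Assumption 2.1.

**Corollary 5.1.** Let $c,\gamma_0,d_0$ be as in Theorem 3.1. There is an absolute constant $c'$ such that, for $d\ge d_0$, $\gamma\in[\gamma_0,1)$ and $0<\varepsilon\le c/2$,

$$\frac12e^{cd}+\frac{H^2d^2}{8\varepsilon^2}\ \le\ N^*(d,\gamma,\varepsilon)\ \le\ (5H)^{c'd}+\frac{324H^2d^2}{\varepsilon^2}.$$

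**Proof:** The upper bound follows from Theorem 5.1. Theorem 3.1 gives $N^*>e^{cd}$, provided that $d_0$ is large enough that $e^{-cd_0}<1/2$.

For the remaining term, take $\mathcal Z=B$ and $\phi(z)=z$, with $C=0$ and a single decision that returns to the same state. Then $\mu_\theta(z)=\theta^Tz/H$. After any $N$ adaptive measurements, the posterior is Gaussian with precision matrix $dI+H^{-2}\sum_nz^n(z^n)^T$. This matrix has trace at most $d^2+N/H^2$, so its inverse has trace at least $H^2d^2/(H^2d^2+N)$.

By symmetry and convexity, the posterior mean minimizes the expected Euclidean error. A centered Gaussian vector $X$ satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$, and hence $(\mathbb E|X|)^2\ge\mathbb E|X|^2/3$ by Hölder's inequality. Expected error $\varepsilon$ therefore requires

$$3\varepsilon^2\ge\frac{H^2d^2}{H^2d^2+N}.$$

Since $\varepsilon^2\le1/12$, this gives $N\ge H^2d^2/(4\varepsilon^2)$. Average the two lower bounds. □

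## 6 Conclusion

We have studied learning in ADP when the Gaussian prior on the value function is exactly correct. For large discount factors, the bias of bootstrapped observations can delay learning for exponentially many iterations, whatever policy is used. With an unrestricted simulator and a nondegenerate basis, this cost is additive. Once it has been paid, the error follows the regression rate of the unbiased model, multiplied by a factor of order $1/(1-\gamma)$ that cannot be removed in general. Any polynomial guarantee for Bayesian exploration with basis functions must therefore use some structure beyond a correct Gaussian prior.

The results have limits. The hard system of Theorem 3.1 is obtained by a probabilistic argument, its decision sets are exponentially large, and our $\gamma_0$ is extremely close to 1. We do not know whether the same bound holds with few decisions per state, or whether the exponent $1/3$ in Corollary 4.1 can be improved for small $\gamma$. Theorem 5.1 concerns offline learning only, and we make no corresponding claim about online regret.
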